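\documentclass[notitlepage,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Learning Quantum Dynamics by Counting Hamiltonians in the Light Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Duan, Mo, and Luo proved that observable dynamics can be learned jointly over initial states, Hamiltonian parameters, and times $t\le T$ from a number of classical-shadow samples independent of system size. Their proof expands the evolved observable in multivariate polynomials and analyzes a ridge regression. Here we give a short, self-contained proof that needs neither step. Rounding the couplings inside the light cone leaves a finite list of candidate dynamics, and the learner picks the one that best fits the data. The argument also strengthens the theorem. In $d$ dimensions, with $m_0$ parameters and Pauli-weight cutoff $k\ge1$, the exponent of $T$ falls from $dk+(d+1)m_0+1$ to $d+1$, while $k=0$ requires no samples. Like the original theorem, this is a statement about samples, and searching the list is computationally expensive. An appendix, not needed for the proof, gives a polynomial-time estimator with the original exponent.
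\end{abstract}
\maketitle

\section{Introduction}

A quantum simulator reveals many-body dynamics one setting at a time. Each choice of initial state, control parameters, and duration calls for new runs, and each run returns one random outcome. It is therefore useful to know how many runs determine an observable across a whole family of settings.

Several lines of work bear on this question. Huang, Chen, and Preskill~\cite{HCP} showed that training on product states suffices to predict a fixed process on all locally flat ensembles. Lu \emph{et al.}~\cite{Lu} treated the dependence on Hamiltonian parameters at a fixed state and time, and Stilck Fran\c{c}a \emph{et al.}~\cite{SF} reconstructed time-dependent couplings over constant times. Duan, Mo, and Luo~\cite{DML} obtained a guarantee that covers states, parameters, and times together. Their proof combines a light cone and a Pauli-weight cutoff with two further steps. The evolved many-body operator is continued to complex parameters and times and expanded in Chebyshev polynomials, and ridge regression on the resulting features is analyzed under an arbitrary input distribution.\footnote{Our description of that proof, and our reading of its smoothness hypothesis, rest on the main text of Ref.~\cite{DML}. We have not consulted its appendices.}

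A different approach is to count. The evolutions generated by local Hamiltonians can be covered by small finite sets~\cite{Poulin,BarthelLu}, and such coverings yield sample bounds for circuits and for parameter-dependent processes~\cite{Caro22,Caro23,Zhao,Fanizza}. The gate cost of simulating a local observable is likewise governed by the spacetime volume of its light cone~\cite{HHKL}.

In this work, we show that counting proves the theorem of Ref.~\cite{DML} and removes both of the further steps. The evolved operator is a complicated function of parameters and time, but the Hamiltonian that generates it is specified, inside the light cone, by $\widetilde O((1+T)^{d+1})$ bits. We round scalar couplings on the real time axis and select from a finite list. The light cone, the weight cutoff, and the string-by-string treatment of the observable are retained from Refs.~\cite{DML,HCP}. Each lemma below is a version of a known fact and is proved in full. The contribution is their combination and the sharper bound that results.

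\section{The Learning Problem and Its Guarantees}
\label{sec:problem}

Consider $n$ qubits on a $d$-dimensional lattice, so that a ball of radius $R\ge1$ contains $O(R^d)$ sites. The Hamiltonian $H_0(\tau)+\sum_{j=1}^{m_0}z_jV_j(\tau)$, with $z\in[-1,1]^{m_0}$, has finite range, which we take as the unit of length. Expanding in Pauli strings and dropping multiples of the identity gives
\begin{equation}
 H(z,\tau)=\sum_{P}\sum_{j=0}^{m_0}z_j\,h_{P,j}(\tau)\,P,\qquad z_0=1,
 \label{eq:H}
\end{equation}
where $P$ runs over all non-identity strings whose support has diameter at most $1$. These strings have weight $|P|=O(1)$, and each site meets $O(1)$ of them. The hypotheses of bounded strength and uniform analyticity in time~\cite{DML} say that each coupling $h_{P,j}$ is real on $[0,T]$ and extends holomorphically, with $|h_{P,j}|\le J$, to the complex points within distance $r$ of $[0,T]$. Static couplings are a special case. The learner knows the lattice and the bounds on range, strength, and analyticity, but nothing else about the couplings.

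Let $U$ solve $i\partial_tU=H(z,t)U$ with $U=I$ at $t=0$. For an operator $A$, write
\[
 A_H(z,t)=U^\dagger AU,\qquad F_A(z,t,\rho)=\tr[\rho\,A_H(z,t)].
\]
The target is $F_O$ for a bounded-degree observable with $\|O\|\le1$. Thus
\[
 O=a_II+\sum_{Q\in\mathcal Q}a_QQ,
\]
where the $a_Q$ are nonzero, each non-identity Pauli string $Q\in\mathcal Q$ has weight at most $\kappa$, and each qubit meets at most $\xi$ of these strings. Implied constants may depend on the lattice geometry and on $m_0,J,r,\kappa,\xi$. They never depend on $n$ or $T$.

In each training run, $(z,t)$ is drawn from an arbitrary distribution $\nu$ on $[-1,1]^{m_0}\times[0,T]$. Independently, $\rho$ is drawn from the uniform distribution $\mathcal D_0$ on products of single-qubit Pauli eigenstates. After the evolution, each qubit is measured once in a uniformly random Pauli basis~\cite{HKP}. Let $Y_Q$ be $3^{|Q|}$ times the product of the outcomes on the support of $Q$ if the bases there match $Q$, and zero otherwise. A match has probability $3^{-|Q|}$, so
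\begin{equation}
 \E[Y_Q\mid z,t,\rho]=F_Q(z,t,\rho),\qquad |Y_Q|\le3^\kappa .
 \label{eq:label}
\end{equation}
A distribution $\mathcal D$ of test states is \emph{locally flat} if it is invariant under every single-qubit Clifford gate.

\begin{theorem}[Learning by counting]
\label{thm:main}
Fix $O$, an integer $k\ge0$, $0<\varepsilon\le1$, and $0<\delta<1/2$, and put $L=k+\log[(2+T)/\varepsilon]$. From
\begin{equation}
 N=O\!\left(\frac{2^k}{\varepsilon^2}\Big[(1+T)^{d+1}L^{d+2}+\log\frac1\delta\Big]\right)
 \label{eq:N}
\end{equation}
training runs, one can learn a model $\widehat F_O$ such that, with probability at least $1-\delta$,
\begin{equation}
 \Big(\E_{(z,t)\sim\nu,\ \rho\sim\mathcal D}\,\big|\widehat F_O(z,t,\rho)-F_O(z,t,\rho)\big|^2\Big)^{1/2}\le\Delta_k+\varepsilon
 \label{eq:goal}
\end{equation}
for every locally flat $\mathcal D$. Here $\Delta_k=\|O\|(2/3)^{(k+1)/2}$ in general, and $\Delta_k=\|O\|3^{-(k+1)/2}$ for $\mathcal D=\mathcal D_0$. The model depends on $\rho$ only through Pauli expectation values of weight at most $k$. For $k=0$, no runs are needed.
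\end{theorem}

Theorem~1 of Ref.~\cite{DML} asserts Eq.~\eqref{eq:goal}, at fixed $k$, with
\begin{equation}
 N=\widetilde O\big[(1+T)^\alpha\varepsilon^{-2}\log(1/\delta)\big],\qquad\alpha=dk+(d+1)m_0+1,
 \label{eq:DML}
\end{equation}
where $\widetilde O$ hides logarithms of $2+T$ and $1/\varepsilon$. For $k\ge1$ we have $\alpha\ge d+1$, and for $k=0$ we need no data. Theorem~\ref{thm:main} therefore implies it in every case. Corollary~2 of Ref.~\cite{DML} improves in the same way.

\begin{corollary}[All observables from one dataset]
\label{cor:all}
If $\log(1/\delta)$ in Eq.~\eqref{eq:N} is replaced by $\log(n/\delta)$, then with probability at least $1-\delta$, Eq.~\eqref{eq:goal} holds simultaneously for all locally flat $\mathcal D$ and all normalized observables with the given $\kappa$ and $\xi$.
\end{corollary}

\section{Physical Origin of the Sample Bound}

Locality limits the number of couplings that matter. Local flatness converts accuracy on product states into accuracy on other ensembles. Smoothness limits the number of bits needed for each coupling. We take these in turn.

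\subsection{Locality confines the relevant couplings}

For a Pauli string $Q$ of weight at most $\kappa$, let $S(R)$ be the set of sites within distance $R$ of its support. Let $H_R$ consist of the terms of Eq.~\eqref{eq:H} supported in $S(R)$. We use the following form of the Lieb--Robinson bound~\cite{LR,BK,HHKL}.

\begin{lemma}
\label{lem:LR}
There is a constant $v$ such that, for all integers $R\ge1$, all $z$, and all $t\le T$,
\[
 \|Q_H(z,t)-Q_{H_R}(z,t)\|\le2\kappa\,e^{evT-R}.
\]
\end{lemma}

\begin{proof}
Fix $z$. Let $u_s(t)$ be the maximum of $\|\sigma_H-\sigma_{H_R}\|$ at time $t$ over single-site Pauli operators $\sigma$ in $S(s)$. Evolution preserves products, so replacing one factor at a time gives $\|P_H-P_{H_R}\|\le|P|\,u_s$ for every string $P$ supported in $S(s)$.

If $\sigma$ lies in $S(s)$ with $s\le R-1$, then $i[H,\sigma]=i[H_R,\sigma]$. This commutator is a sum of $O(1)$ strings of weight $O(1)$ in $S(s+1)$, with bounded coefficients. Integrating $\partial_t\sigma_H=U^\dagger i[H,\sigma]U$ and the same equation for $H_R$ gives
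\[
 u_s(t)\le v\int_0^tu_{s+1}(\tau)\,d\tau
\]
for a constant $v$. Since $u_R\le2$, iteration yields $u_0(t)\le2(vT)^R/R!\le2e^{evT-R}$. Finally, $Q$ is supported in $S(0)$ and has weight at most $\kappa$.
\end{proof}

\subsection{Product states control the low-weight error}

Let $A(z,t)=\sum_PA_P(z,t)P$ be a function with Hermitian values. Let $\Pi_k$ delete the strings of weight above $k$, and define the seminorm
\[
 \|A\|_{\mathcal D}^2=\E_{(z,t)\sim\nu,\ \rho\sim\mathcal D}\,\big(\tr[\rho A(z,t)]\big)^2 .
\]
The next two lemmas come from the work of Huang, Chen, and Preskill~\cite{HCP}.

\begin{lemma}
\label{lem:flat}
For every locally flat $\mathcal D$,
\[
 \|\Pi_kA\|_{\mathcal D}\le2^{k/2}\|A\|_{\mathcal D_0},\qquad\|O_H-\Pi_kO_H\|_{\mathcal D}\le\Delta_k .
\]
\end{lemma}

\begin{proof}
If $P\ne P'$, some single-site Pauli operator anticommutes with exactly one of them. Conjugating $\rho$ by it preserves $\mathcal D$ and flips the sign of $\tr(\rho P)\tr(\rho P')$, so this product has mean zero. Hence
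\begin{equation}
 \|A\|_{\mathcal D}^2=\E_\nu\sum_P\gamma_PA_P^2,\qquad\gamma_P=\E_{\rho\sim\mathcal D}(\tr\rho P)^2 .
 \label{eq:diag}
\end{equation}
By Clifford invariance, the $3^w$ strings with a given support $X$ of size $w$ share one value of $\gamma_P$. Their squared expectation values sum to at most $2^w\tr\rho_X^2\le2^w$, where $\rho_X$ is the reduced state. Thus $\gamma_P\le(2/3)^{|P|}$, while for $\mathcal D_0$ independence gives $\gamma_P=3^{-|P|}$. The first claim follows because $(2/3)^w\le2^k3^{-w}$ for $w\le k$. The second follows because the squared coefficients of $O_H$ sum to $2^{-n}\tr O^2\le\|O\|^2$.
\end{proof}

\begin{lemma}
\label{lem:l1}
With $\chi=(\kappa\xi)^2$, we have $\sum_{Q\in\mathcal Q}|a_Q|\le\chi$.
\end{lemma}

\begin{proof}
Say that two strings of $\mathcal Q$ conflict if some string of $\mathcal Q$ overlaps both. Each conflicts with fewer than $\chi$ others, so greedy coloring splits $\mathcal Q$ into at most $\chi$ conflict-free classes. The members of a class $\mathcal C$ have disjoint supports, so
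\[
 \rho_\pm=2^{-n}\prod_{Q\in\mathcal C}\big(I\pm\operatorname{sgn}(a_Q)Q\big)
\]
are states. A product of two or more members overlaps each of them and therefore is not in $\mathcal Q$. It follows that $\tr(O\rho_\pm)=a_I\pm\sum_{Q\in\mathcal C}|a_Q|$. Subtracting gives $\sum_{Q\in\mathcal C}|a_Q|\le\|O\|\le1$.
\end{proof}

\subsection{One finite list covers all parameters and times}

We now discretize the Hamiltonian. The rounding is the classical one for analytic functions~\cite{KT}.

\begin{lemma}
\label{lem:list}
Let $0<\eta\le1$. For each Pauli string $Q$ of weight at most $\kappa$, there is a list $\mathcal L_Q$ of at most $K$ Hamiltonians, independent of the unknown couplings, where
\[
 \log K=O\Big((1+T)^{d+1}\log^{d+2}\frac{2+T}{\eta}\Big).
\]
For every $H$ as in Sec.~\ref{sec:problem}, some $G\in\mathcal L_Q$ satisfies $\|Q_G(z,t)-Q_H(z,t)\|\le\eta$ for all $z$ and all $t\le T$.
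\end{lemma}

\begin{proof}
Take $R=\lceil evT+\log(4\kappa/\eta)\rceil$, so that the error in Lemma~\ref{lem:LR} is at most $\eta/2$. The Hamiltonian $H_R$ involves at most $M=O(R^d)$ couplings.

Cut $[0,T]$ into $\lceil2T/r\rceil$ intervals of length at most $r/2$. On an interval starting at $\tau_0$, Cauchy's estimate gives, for each coupling,
\[
 h(\tau)=\sum_{q\ge0}c_q\Big(\frac{\tau-\tau_0}{r}\Big)^q,\qquad c_q\in[-J,J].
\]
Discard the terms with $q\ge p$, and round the other $c_q$ toward zero to multiples of $J2^{-p}$. Each operation changes $h$ by at most $2J2^{-p}$. The rounded Hamiltonian $G$ is piecewise polynomial in time and obeys $\|G-H_R\|\le4JM2^{-p}$ for all $z$ and $\tau$.

The two propagators satisfy $\partial_t(U_G^\dagger U_{H_R})=iU_G^\dagger(G-H_R)U_{H_R}$, so they differ in norm by at most $4TJM2^{-p}$. Therefore
\[
 \|Q_G-Q_{H_R}\|\le8TJM2^{-p}\le\eta/2\qquad\text{for}\quad p=\lceil\log_2(2+16TJM/\eta)\rceil .
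\]

Let $\mathcal L_Q$ contain one Hamiltonian for every assignment of rounded coefficients. There are at most $M\lceil2T/r\rceil p$ coefficients, each with $2^{p+1}+1$ possible values, so $\log|\mathcal L_Q|=O(R^d(1+T)p^2)$. Both $p$ and $R/(1+T)$ are $O(\log[(2+T)/\eta])$.
\end{proof}

The parameters $z$ are never discretized. A single candidate $G$ specifies the dynamics at all $z$ and $t$, which is why $m_0$ does not enter the exponent.

\section{Building the Model}

\subsection{Model construction and training}

Set $\eta=2^{-k/2}\varepsilon/(2\chi)$. For each $Q\in\mathcal Q$, use the same $N$ runs to choose the candidate with the least squared error,
\[
 G(Q)\in\operatorname*{argmin}_{G\in\mathcal L_Q}\ \sum_{i=1}^N\big(\tr[\rho_i\,Q_G(z_i,t_i)]-Y_{Q,i}\big)^2 .
\]
The model is
\begin{equation}
 \widehat F_O(z,t,\rho)=\tr\big[\rho\,\Pi_k\widehat O(z,t)\big],\qquad\widehat O=a_II+\sum_{Q\in\mathcal Q}a_Q\,Q_{G(Q)} .
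 \label{eq:model}
\end{equation}
The chosen Hamiltonians need not be close to $H$ or to one another. We need only that they predict well, which follows from the standard analysis of least squares over a finite class~\cite{Barron,LBW}. We state it as an exponential moment so that it can be averaged over $Q$.

\begin{lemma}
\label{lem:select}
Let $(x_i,Y_i)_{i=1}^N$ be independent copies of $(x,Y)$, where $|Y|\le B$ with $B\ge1$, and $f(x)=\E[Y\mid x]$ satisfies $|f|\le1$. Let $\mathcal G$ be a set of at most $K$ functions with values in $[-1,1]$. Write $\epsilon_g^2=\E(g(x)-f(x))^2$, and suppose that $\epsilon_{g_*}\le\eta$ for some $g_*\in\mathcal G$. If $\hat g\in\mathcal G$ minimizes $\sum_i(g(x_i)-Y_i)^2$, then
\[
 \E\,e^{\beta N\epsilon_{\hat g}^2}\le\sqrt K\,e^{3\beta N\eta^2},\qquad\beta=\frac1{128B^2}.
\]
\end{lemma}

\begin{proof}
Put $W_g=(g-Y)^2-(f-Y)^2=(g-f)(g+f-2Y)$. Then
\[
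 \E W_g=\epsilon_g^2,\qquad\E W_g^2\le16B^2\epsilon_g^2,\qquad|W_g|\le8B .
\]
Let $\lambda=4\beta=1/(32B^2)$, and let $\Sigma_g$ be the sum of $W_g$ over the samples. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E e^{\pm\lambda W_g}\le1\pm\lambda\epsilon_g^2+\lambda\epsilon_g^2/2$. By independence,
\[
 \E e^{-\lambda\Sigma_g}\le e^{-\lambda N\epsilon_g^2/2},\qquad\E e^{\lambda\Sigma_{g_*}}\le e^{3\lambda N\eta^2/2}.
\]
The choice of $\hat g$ gives $\Sigma_{\hat g}\le\Sigma_{g_*}$, and hence
\[
 e^{\lambda N\epsilon_{\hat g}^2/2}\le e^{\lambda\Sigma_{g_*}}\sum_{g\in\mathcal G}e^{\lambda N\epsilon_g^2/2-\lambda\Sigma_g}.
\]
The sum has expectation at most $K$. Take square roots, then expectations, and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\mathcal Q$ is nonempty, since otherwise the model is exact. Define the errors on the training distribution,
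\[
 \mathcal E_Q=\|Q_{G(Q)}-Q_H\|_{\mathcal D_0},\qquad\mathcal E=\|\widehat O-O_H\|_{\mathcal D_0}.
\]
Apply Lemma~\ref{lem:select} with $x=(z,t,\rho)$, $Y=Y_Q$, $B=3^\kappa$, and the functions $\tr[\rho\,Q_G(z,t)]$ for $G\in\mathcal L_Q$. Its hypotheses hold by Eq.~\eqref{eq:label} and Lemma~\ref{lem:list}, so
\begin{equation}
 \E\,e^{\beta N\mathcal E_Q^2}\le\sqrt K\,e^{3\beta N\eta^2}\qquad\text{for every }Q.
 \label{eq:moment}
\end{equation}
Let $\pi_Q$ be the probability weights proportional to $|a_Q|$. The triangle inequality and Lemma~\ref{lem:l1} give $\mathcal E/\chi\le\sum_Q\pi_Q\mathcal E_Q$. Because $u\mapsto e^{\beta Nu^2}$ is convex and increasing on $u\ge0$, Eq.~\eqref{eq:moment} also holds with $\mathcal E/\chi$ in place of $\mathcal E_Q$. This step needs no independence between strings and no union bound, so $n$ does not appear. By Markov's inequality,
\[
 \Pr[\mathcal E>2\chi\eta]\le\sqrt K\,e^{-\beta N\eta^2}\le\delta\qquad\text{for}\quad N=\Big\lceil\frac{\log(K/\delta)}{\beta\eta^2}\Big\rceil .
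\]
With our choice of $\eta$ and the bound on $\log K$, this $N$ satisfies Eq.~\eqref{eq:N}.

On the event $\mathcal E\le2\chi\eta=2^{-k/2}\varepsilon$, Lemma~\ref{lem:flat} gives, for every locally flat $\mathcal D$,
\begin{equation}
 \|\Pi_k\widehat O-O_H\|_{\mathcal D}\le\|\Pi_k(\widehat O-O_H)\|_{\mathcal D}+\|\Pi_kO_H-O_H\|_{\mathcal D}\le2^{k/2}\mathcal E+\Delta_k\le\varepsilon+\Delta_k .
 \label{eq:final}
\end{equation}
This is Eq.~\eqref{eq:goal}. If $k=0$, conservation of the trace gives $\Pi_0O_H=a_II$. The constant model $a_I$ then has error at most $\Delta_0$ and uses no data.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Train on all non-identity strings of weight at most $\kappa$, of which there are at most $(3n+1)^\kappa$. By Eq.~\eqref{eq:moment}, Markov's inequality, and a union bound, all of them satisfy $\mathcal E_Q\le2\eta$ with probability at least $1-\delta$ once $\beta N\eta^2\ge\log[(3n+1)^\kappa K/\delta]$. On that event, Lemma~\ref{lem:l1} gives $\mathcal E\le2\chi\eta$ for every $O$ in the class, and Eq.~\eqref{eq:final} applies.
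\end{proof}

\section{Discussion and Outlook}

The sample bound is set by the number of bits that describe the Hamiltonian in the spacetime light cone. Since $k$ no longer enters the exponent of $T$, the truncation error can be removed at polynomial cost. The least $k$ with $(2/3)^{(k+1)/2}\le\varepsilon$ satisfies $2^k\le\varepsilon^{-3.42}$. Total error $2\varepsilon$ on all locally flat ensembles is therefore reached with $\widetilde O(\varepsilon^{-5.42}[(1+T)^{d+1}+\log(1/\delta)])$ runs. The same choice of $k$ in Eq.~\eqref{eq:DML} gives an exponent of $T$ that grows like $\log(1/\varepsilon)$.

The price is classical computation. The model in Eq.~\eqref{eq:model} searches a list of size $\exp[\widetilde O((1+T)^{d+1})]$ and simulates the light cone, whereas the ridge regression of Ref.~\cite{DML} runs in polynomial time at fixed $k$. Running time is not part of their theorem, but Appendix~\ref{app} shows that it too can be obtained by elementary means, at the original exponent $\alpha$. We do not know whether the exponent $d+1$ is achievable in polynomial time, and we do not claim that it is optimal. We also do not treat the variants with a fixed initial state that Ref.~\cite{DML} discusses after its theorem.

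\appendix
\section{A polynomial-time estimator}
\label{app}

Nothing above depends on this appendix. Here we follow Ref.~\cite{DML} in approximating the evolved operator by polynomials. We replace the ridge analysis by the unregularized Vovk--Azoury--Warmuth predictor~\cite{Vovk,AW}, a leave-one-out argument in the manner of Forster and Warmuth~\cite{FW}, and the usual median trick.

\begin{proposition}
At fixed $k$, the guarantee~\eqref{eq:goal} with the sample size~\eqref{eq:DML} is attained by a model that is trained and evaluated in a number of arithmetic operations polynomial in $n$ and $N$.
\end{proposition}

\begin{proof}
Put $\eta=\varepsilon/(13\chi)$, and take $R$ and $M$ as in the proof of Lemma~\ref{lem:list}.

\emph{Approximation.} Fix a real point $(z^0,t_0)$ of the domain, and consider the complex polydisc $|z_j-z_j^0|<1/[M(1+T)]$, $|t-t_0|<c$, with $c\le r$. Write the propagator of $H_R$ as $U_2U_1$, where $U_1$ runs from $0$ to $t_0$ and $U_2$ from $t_0$ to $t$. Then $U_1^{-1}U_2^{-1}QU_2U_1$ is a holomorphic extension of $Q_{H_R}$. At real times the anti-Hermitian part of $H_R$ has norm at most $J/(1+T)$, so $\|U_1^{\pm1}\|\le e^J$.

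The $q$th Dyson term of $U_2^{-1}QU_2$ integrates a $q$-fold nested commutator over a simplex of volume at most $c^q/q!$. Each commutator raises the maximal Pauli weight by $O(1)$, and multiplies the sum of absolute Pauli coefficients by at most a constant times that weight. The nested commutator thus has norm at most $C^qq!$ for a constant $C$. With $c=\min\{r,1/(2C)\}$, the extension is bounded by $2e^{2J}$.

By Cauchy's estimate on complex lines through the center, its homogeneous Taylor term of degree $q$ has norm at most $2e^{2J}2^{-q}$ on the polydisc of half the radii. Total degree $O(\log(1/\eta))$ therefore gives error $\eta/2$ there. Partition the real domain into $O([M(1+T)]^{m_0}(1+T))$ cells, each inside one such half-size polydisc. Let $\mathcal V$ be the space of real piecewise polynomials of this degree, which has dimension $D=\widetilde O((1+T)^{(d+1)m_0+1})$. By Lemma~\ref{lem:LR}, each $Q_H$ is uniformly within $\eta$, in operator norm, of a function whose Pauli coefficients lie in $\mathcal V$.

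\emph{Labels.} Let $\|A\|_2\le\|A\|$ be the Euclidean norm of the Pauli coefficients. Let $\mathcal S_Q$ be the set of strings of weight at most $k$ supported in the region $S(R)$ of $Q$, so that $|\mathcal S_Q|\le\ell=O(R^{dk})$. Let $\Pi_Q$ project onto these strings. Each run yields
\[
 Z=\sum_{Q\in\mathcal Q}a_QY_Q\sum_{P\in\mathcal S_Q}3^{|P|}\tr(\rho P)\,P,\qquad\|Z\|_2\le B:=\chi3^{\kappa+k}\sqrt\ell .
\]
By Eq.~\eqref{eq:label} and the orthogonality in the proof of Lemma~\ref{lem:flat}, $\E[Z\mid z,t]=\mu(z,t):=\sum_Qa_Q\Pi_QQ_H(z,t)$. In the norm $\|\cdot\|_2$, Lemma~\ref{lem:l1} shows that $\mu$ is uniformly within $\chi\eta$ of a function with coefficients in $\mathcal V$. Also, $a_II+\mu$ is uniformly within $\chi\eta$ of $\Pi_kO_H$, because $(\Pi_k-\Pi_Q)Q_{H_R}=0$.

\emph{Regression.} Take a batch of $m$ runs at points $y_i=(z_i,t_i)$ and a query point $y_0$. Let $\Gamma$ be the orthogonal projector in $\mathbb R^{m+1}$ onto $\{(\phi(y_i))_{i=0}^m:\phi\in\mathcal V\}$, so that $\tr\Gamma\le D$. Predict $\hat\mu(y_0)=\sum_{i\ge1}\Gamma_{0i}Z_i$.

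For the analysis, draw $(y_0,Z_0)$ as one more run and write $\mu_i=\mu(y_i)$. The $m+1$ runs are exchangeable, and the error in predicting run $i$ from the others is
\[
 [\Gamma(Z-\mu)]_i-[(1-\Gamma)\mu]_i-\Gamma_{ii}Z_i .
\]
Sum the squared norms of each term over $i$. Given the points, the $Z_i-\mu_i$ are independent and centered, so the first sum has mean at most $B^2\tr\Gamma\le B^2D$. The second is at most $(m+1)\chi^2\eta^2$. The third is at most $B^2D$, since $\Gamma_{ii}^2\le\Gamma_{ii}$. Hence
\[
 \big(\E\|\hat\mu(y_0)-\mu(y_0)\|_2^2\big)^{1/2}\le\chi\eta+2B\sqrt{D/(m+1)}\le2\chi\eta
\]
for $m=\lceil4B^2D/(\chi\eta)^2\rceil=O(\ell D/\varepsilon^2)$.

\emph{Confidence.} Call a batch good if its root-mean-square error over $y_0\sim\nu$ is at most $6\chi\eta$. By Markov's inequality this has probability at least $8/9$. Take an odd number $b=O(\log(1/\delta))$ of independent batches. By Hoeffding's inequality, at least $3b/4$ are good with probability at least $1-\delta$. Output $a_II$ plus the coefficientwise median of their predictions.

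For each point and each coefficient, at least half of the batches err by as much as the median does, and at least $b/4$ of those are good. The squared error of the median is thus at most $4/b$ times the sum of the squared errors of the good batches. Summing over coefficients and averaging over $\nu$ bounds its root-mean-square error by $12\chi\eta$. The output is therefore within $13\chi\eta=\varepsilon$ of $\Pi_kO_H$ in the same sense. Equation~\eqref{eq:diag} with $\gamma_P\le1$, together with Lemma~\ref{lem:flat}, gives Eq.~\eqref{eq:goal}.

The total $N=bm$ satisfies Eq.~\eqref{eq:DML}. Evaluation requires $b$ projectors of size $m+1$ and medians of $O(n\ell)$ coefficients.
\end{proof}

\end{document}
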